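# Mixing samplers contain independent drawings. Optimality of travelling salesman trajectories.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed sensing theory rests on measurements drawn independently at random, whereas devices such as MRI scanners acquire them along constrained trajectories. Chauffert, Ciuciu, Kahn and Weiss asked for a notion of mixing that extends the theory to arbitrary random sets. They also proposed, as a heuristic, to join independent points by a travelling salesman (TSP) tour. We answer the question and justify the heuristic. Call a random subset of $n$ possible measurements *mixing* if it hits the families of sets that $m$ independent drawings hit by the union bound. This is necessary in order to match the basic guarantee of independent drawings on finite signal models. We prove that it implies all their other monotone guarantees: whatever the dependence structure, $O(\log n)$ copies of a mixing set contain an independent sample of size proportional to $m$. We also prove a version for deterministic families of sets, which is a mirror image of the Kahn–Kalai theorem. It follows that, for every monotone subadditive scan time, the TSP sampler is minimax optimal up to a factor $O(\log n)$ and a constant factor in $m$, even against trajectories tailored to the signal model. The logarithm is sharp.

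## 1. Introduction

Variable density sampling shortens an acquisition by measuring a signal $x\in\mathbb C^n$ on a few rows $a_i^*$ of a unitary matrix $\mathbf A$. If $\Omega$ is the set of selected rows, a standard reconstruction is

$$\min_{z\in\mathbb C^n}\|z\|_1\quad\text{subject to}\quad \mathbf A_\Omega z=\mathbf A_\Omega x. \tag{1.1}$$

The theory is well developed when the rows are drawn independently from a distribution $p$. For example, put $K(\mathbf A,p)=\max_i\|a_i\|_\infty^2/p_i$. Then

$$C\,K(\mathbf A,p)\,s\log^4 n \tag{1.2}$$

drawings suffice for (1.1) to recover all $s$-sparse signals, with probability at least $1-n^{-\log^3n}$ [13, Theorems 6.9 and 12.31]. Many other results have the same form, see for instance [4, 10].

An MRI scanner cannot draw independent rows, because it has to follow a curve in the Fourier domain. Chauffert, Ciuciu, Kahn and Weiss [12] studied two remedies. The first is a random walk, which they analysed through its spectral gap. The second joins independent points by a TSP tour. They identified its limit empirical measure and observed that it performs well, but presented it as mostly heuristic. In their closing discussion, they asked which notion of mixing would give compressed sensing results for generic random sets.

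Later work has dealt with particular forms of dependence: independent blocks of measurements [5, 6], Cartesian lines [23], and, through matrix concentration, expander walks [15] and strongly Rayleigh measures [18]. Fast coverage of the Fourier domain has also served as a design principle [7]. To our knowledge, no criterion was available for an arbitrary random set, and no optimality result for an arbitrary set of hardware constraints.

We make three contributions.

1. We define mixing for any random set, and show that it is equivalent to a very weak recovery guarantee (Proposition 2.2).
2. We prove that a mixing sampler contains independent drawings (Theorems 2.3 and 2.4). Every guarantee for independent drawings that is preserved by adding measurements therefore transfers to it.
3. We prove that any family of admissible trajectories either fails on a single signal model or covers an independent sample with $O(\log n)$ members (Theorem 3.1). This gives the minimax optimality of the TSP sampler (Theorem 3.2).

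Section 2 treats random sets and Section 3 treats scan times. Section 4 considers gradient and slew-rate constraints, and shows that a particular signal model can be easier than the worst one. The main proofs are in the appendices.

## Notation

Logarithms are natural and $n\geqslant3$. The letters $C,c$ denote positive constants, which are absolute except in Section 4 and Appendix 4, where they depend on the dimension $d$.

| Notation | Definition |
|---|---|
| $V$ | The set $\{1,\dots,n\}$ of possible measurements |
| $p$ | A probability distribution on $V$ with positive entries |
| $m$, $\nu$ | A positive real number, and the measure $\nu=mp$ |
| $\Pi_M$ | The random set containing each $i$ independently with probability $1-e^{-Mp_i}$ |
| $\Omega^{(k)}$ | The union of $k$ independent copies of a random set $\Omega$ |
| $h(q)$ | The binary entropy $-q\log q-(1-q)\log(1-q)$ |

The set $\Pi_M$ is the set of values of a Poisson$(M)$ number of independent drawings from $p$. In particular, for integer $M$, the set $\Pi_{2M}$ contains $M$ independent drawings with probability at least $1-e^{-M/4}$.

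## 2. Mixing samplers and their theoretical foundations

The sample $\Pi_m$ misses a set $B$ with probability $e^{-mp(B)}$. Our definition keeps only what the union bound deduces from this formula.

**Definition 2.1.** A family $\mathcal B$ of subsets of $V$ is an *$m$-test* if

$$\sum_{B\in\mathcal B}e^{-mp(B)}\leqslant\frac12 .$$

A set *passes* the test if it meets every member of $\mathcal B$. A random set $\Omega\subseteq V$ is *$(p,m)$-mixing* if it passes each $m$-test with probability at least $1/2$.

A sufficient condition is the following bound on void probabilities:

$$\mathbb P(\Omega\cap B=\emptyset)\leqslant e^{-mp(B)}\qquad\text{for all }B\subseteq V. \tag{2.1}$$

*Example 1.* Condition (2.1) holds for $m$ independent drawings, and hence for any curve through them. It also holds for independent points whose laws add up to $mp$, as in jittered sampling.

*Example 2.* It holds if the indicators $\mathbf 1_{i\in\Omega}$ are negatively associated with means $mp_i$, since the void probability is then at most $\prod_{i\in B}(1-mp_i)$.

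*Example 3.* Let $X$ be a stationary reversible Markov chain with law $p$ and transition matrix $\mathbf P$, and let $\epsilon=\min(1,1-\lambda_2(\mathbf P))$. If $f$ vanishes on $B$, then $\operatorname{Var}_p f\geqslant p(B)\|f\|^2$ in $L^2(p)$, so $\langle f,\mathbf Pf\rangle\leqslant(1-\epsilon p(B))\|f\|^2$. The restriction of $\mathbf P$ to $V\setminus B$ is self-adjoint with nonnegative entries, so its norm is at most $1-\epsilon p(B)$. This classical argument shows that $\{X_1,\dots,X_t\}$ satisfies (2.1) with $m=\epsilon t$. Definition 2.1 thus extends the spectral gap criterion of [12].

*Example 4.* Suppose that $\Omega$ takes at most $J$ values, each of $p$-mass at most $1/2$. For $m\geqslant2\log(2J)$, their complements form an $m$-test that $\Omega$ always fails. A good empirical measure alone, such as that of a fixed spiral, therefore does not imply mixing.

Tests have a direct meaning for recovery. Define the coherence of a nonzero signal by

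$$\kappa(x)=\max_{i}\frac{|\langle a_i,x\rangle|^2}{p_i\|x\|_2^2}.$$

It is at most $K(\mathbf A,p)s$ when $x$ is $s$-sparse. A finite set $\mathcal X\subset\mathbb C^n\setminus\{0\}$ is an *$m$-model* if $\sum_{x\in\mathcal X}e^{-m/\kappa(x)}\leqslant1/2$. This holds under the familiar condition $m\geqslant\max_x\kappa(x)\log(2|\mathcal X|)$. A set $F\subseteq V$ *detects* $\mathcal X$ if $\mathbf A_Fx\neq0$ for all $x\in\mathcal X$. When $\mathcal X$ consists of differences of candidate signals, no decoder can succeed without detection.

**Proposition 2.2.** *Fix any unitary matrix $\mathbf A$. For every $m$-model there is an $m$-test, and for every $m$-test there is an $m$-model, such that the sets detecting the model are those passing the test. In particular, $\Omega$ is $(p,m)$-mixing if and only if it detects each $m$-model with probability at least $1/2$.*

*Proof.* Given $x$, let $B_x$ be the support of $\mathbf Ax$. Then $\mathbf A_Fx\ne0$ exactly when $F$ meets $B_x$, and Parseval's identity gives $p(B_x)\geqslant1/\kappa(x)$. Conversely, given $B\neq\emptyset$, let $x=\mathbf A^*(\sqrt{p_i}\,\mathbf 1_{i\in B})_i$. Then $B_x=B$ and $\kappa(x)=1/p(B)$. ∎

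### 2.1. A short review of comparison results

A random set that contains $\Pi_m$ satisfies (2.1). Known results in the other direction use the structure of the law. Liggett, Schonmann and Stacey [20] treat finite-range dependence. Liggett and Steif [21] show that void probabilities decide domination for stationary measures on $\mathbb Z$ with a conditional FKG property. For Markov chains, the soft local times of Popov and Teixeira [24] give couplings with independent samples, see also [11].

The closest general results concern the opposite inclusion. If $\mathbb P(B\subseteq S)\leqslant q^{|B|}$ for all $B$, the spread lemma [2, 14] finds a possible value of $S$ *inside* an independent sample of density $Cq\log n$. A recent coupling theorem for such laws is given in [19]. The counterpart for families of sets is the Kahn–Kalai conjecture, proved by Park and Pham [22]. For uniform $p$, condition (2.1) says that $V\setminus\Omega$ is spread with $q=e^{-m/n}$. In the undersampled regime $q$ is close to $1$, so the spread lemma gives no information.

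Our proofs borrow three ideas: sequential thinning from [20], the use of coding arguments for spread sets from [25], and the element-by-element exposure of the container method [17]. Among container results, the nearest is that of Campos and Samotij [8], which relates containers to the probability that a random subset is independent. We combine these ideas with a minimax choice of the order of exposure, which gives control of every site separately.

### 2.2. Main results

The first result involves a single copy of the sampler and does not depend on $n$.

**Theorem 2.3.** *Let $\Omega$ satisfy (2.1). Let $S$ contain each $i$ independently with probability $q_i\in(0,1/2]$. Then $\Omega$ and $S$ can be coupled so that*

$$\mathbb P(i\notin\Omega\mid i\in S)\leqslant\frac{h(q_i)}{mp_i}\qquad\text{for every }i\in V.$$

With a logarithmic number of copies, the whole sample is covered, and mixing is enough.

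**Theorem 2.4.** *Let $\Omega$ be $(p,m)$-mixing. There is a deterministic set $E$ with $p(E)\leqslant6/m$ that has the following property. If $M>0$, $\eta\in(0,1)$ and*

$$k\geqslant C\Big(\frac Mm\log n+\log\frac n\eta\Big), \tag{2.2}$$

*then $\Omega^{(k)}$ and $\Pi_M$ can be coupled so that*

$$\mathbb P\big(\Pi_M\setminus E\subseteq\Omega^{(k)}\big)\geqslant1-\eta .$$

These theorems are proved in Appendices 1 and 2. A property of sets is *increasing* if it is inherited by supersets.

**Corollary 2.5.** *Let $\Omega$ be $(p,m)$-mixing, $\eta\in(0,1)$ and $k\geqslant C\log(n/\eta)$. For every increasing property $\mathcal P$,*

$$\mathbb P(\Omega^{(k)}\text{ has }\mathcal P)\geqslant\mathbb P(\Pi_{\eta m/12}\text{ has }\mathcal P)-\eta .$$

*In particular, if $m\geqslant CK(\mathbf A,p)s\log^4n$ and $k\geqslant C\log n$, then with probability at least $1/2$, problem (1.1) with the rows in $\Omega^{(k)}$ recovers every $s$-sparse signal.*

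*Proof.* The set $\Pi_{\eta m/12}$ meets $E$ with probability at most $\eta/2$. Apply Theorem 2.4 with $\eta/2$ in place of $\eta$. For the second statement, adding rows only shrinks the feasible set of (1.1), so exact recovery is increasing. Take $\eta=1/10$ and use (1.2). ∎

*Remark 1.* The decoder does not need to know the coupling. Stable recovery by the best decoder is also an increasing property, since extra data may be discarded. Repeating the acquisition $r$ times lowers a failure probability $1/2$ to $2^{-r}$.

*Remark 2.* Theorem 2.4 has a converse. Suppose that $\Pi_{4m}\setminus E\subseteq\Omega$ with probability at least $3/4$, where $p(E)\leqslant1/(3m)$. Each member $B$ of an $m$-test has $mp(B)\geqslant\log2$, so $p(B\setminus E)\geqslant p(B)/2$. The test is failed with probability at most $\frac14+\sum_Be^{-2mp(B)}\leqslant\frac12$. Hence $\Omega$ is $(p,m)$-mixing. Taking $\Omega=\Pi_{4m}\setminus E$ shows that an exceptional set is unavoidable.

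## 3. Optimality of travelling salesman-based samplers

Theorem 2.4 says that a sampler that works for all models passes through independent points. We now allow the trajectory to be designed after the model is known.

### 3.1. Definitions

A *scan time* is a function $T:2^V\to[0,\infty)$ such that

$$T(F)\leqslant T(F\cup F')\leqslant T(F)+T(F').$$

Examples are:

- the length of the shortest closed tour from a fixed origin through $F$, in any metric;
- the least duration of a trajectory through $F$ that obeys gradient and slew-rate bounds, and starts and ends at rest at the origin;
- the least number of shots needed to cover $F$, for any set of admissible shots that covers $V$.

We compare three quantities.

- $\mathrm{TSP}(m)$ is the smallest median of $T(\Pi_m)$. It is the cost of drawing independent points and joining them optimally.
- $\mathrm{MIX}(m)$ is the least $t$ for which some $(p,m)$-mixing set satisfies $T(\Omega)\leqslant t$ almost surely.
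- $\mathrm{OPT}(m)$ is the cost of the best tailored acquisition for the hardest model:

$$\mathrm{OPT}(m)=\max_{m\text{-models }\mathcal X}\ \min\{T(F):F\text{ detects }\mathcal X\}.$$

Here $F$ is the set of all measurements collected along the trajectory. By Proposition 2.2, $\mathrm{OPT}(m)$ is the same for the Fourier matrix as for any other unitary matrix.

### 3.2. Main results

**Theorem 3.1.** *Let $\mathcal F$ be any family of subsets of $V$ and let $m>0$. At least one of the following holds.*

*(i) Some $m$-test is failed by every member of $\mathcal F$.*

*(ii) There is a set $E$ with $p(E)\leqslant6/m$ such that, under (2.2), $\Pi_M\setminus E$ is covered by $k$ members of $\mathcal F$ with probability at least $1-\eta$.*

The proof is in Appendix 2. Alternative (i) is a first-moment obstruction to $\Pi_m$ being *contained in* a member of $\mathcal F$. The Kahn–Kalai theorem deals with first-moment obstructions to a random set *containing* a member.

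**Theorem 3.2.** *For every scan time $T$, every distribution $p$ and every $m>0$,*

$$\frac{\mathrm{TSP}(m/24)}{C\log n}\leqslant\mathrm{OPT}(m)\leqslant\mathrm{MIX}(m)\leqslant\mathrm{TSP}(2m).$$

*Proof.* Condition $\Pi_{2m}$ on the event $T(\Pi_{2m})\leqslant\mathrm{TSP}(2m)$, which has probability at least $1/2$. The resulting set fails an $m$-test with probability at most $2\sum_Be^{-2mp(B)}\leqslant1/2$. This gives the last inequality. The middle one follows from Proposition 2.2.

For the first, let $\mathcal F=\{F:T(F)\leqslant\mathrm{OPT}(m)\}$. By Proposition 2.2, alternative (i) of Theorem 3.1 does not hold. Apply (ii) with $M=m/24$ and $\eta=1/4$. The set $\Pi_M$ meets $E$ with probability at most $1/4$. So with probability at least $1/2$ it is covered by $k\leqslant C\log n$ members of $\mathcal F$, and then $T(\Pi_M)\leqslant k\,\mathrm{OPT}(m)$. ∎

**Proposition 3.3.** *For arbitrarily large $n$, there is a graph metric on $V$ whose tour length satisfies*

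$$\mathrm{TSP}(m/24)\geqslant c\log n\cdot\mathrm{MIX}(m)$$

*for uniform $p$ and $m=\sqrt n$. Hence $\log n$ cannot be replaced by $o(\log n)$ in Theorem 2.4, 3.1 or 3.2.*

The proof is in Appendix 3.

*Remark 3.* The competitor in $\mathrm{OPT}$ only has to detect the model, whereas the TSP sampler does more. By Chernoff's inequality, $M$ independent rows weighted by $(Mp_i)^{-1/2}$ preserve $\|x\|_2^2$ within a factor $1\pm\frac12$, except with probability $2e^{-M/(12\kappa(x))}$. For $M\geqslant36m$, this holds on a whole $m$-model with probability at least $3/4$.

*Remark 4.* The lower bound also applies to adaptive acquisitions. Run one on the zero signal. Any signal not detected by the resulting trajectory would have produced the same trajectory and the same data.

*Remark 5.* The near-optimal sampler draws its cities from $p$ itself. For the Euclidean length in dimension $d$, its limit empirical measure is proportional to $p^{(d-1)/d}$ [3, 12]. For these guarantees, it is the distribution of the cities that should be matched to the coherence.

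## 4. Gradient and slew-rate constraints in MRI

Let $d\geqslant2$ and $V=\{0,1/N,\dots,(N-1)/N\}^d$, so that $n=N^d$. Let $\mathbf A$ be the discrete Fourier transform and $p$ be uniform. Let $T(F)$ be the least duration of a trajectory $\gamma$ through $F$ with $|\dot\gamma|\leqslant1$ and $|\ddot\gamma|\leqslant1$, starting and ending at rest at the origin.

**Proposition 4.1.**

*(i) If $C\leqslant m\leqslant N^{d-1/2}$, then $\mathrm{OPT}(m)\geqslant c\,m^{1-1/(2d-1)}$.*

*(ii) For every $s\geqslant1$, there is a union $F$ of at most $Cs^{1-1/d}\log^4n$ axis-parallel lines from which (1.1) recovers every $s$-sparse signal. In particular, $T(F)\leqslant Cs^{1-1/d}\log^4n$.*

The proof is in Appendix 4. The exponent in (i) is the one known for tours through random points under bounded acceleration [1, 26], in agreement with Theorem 3.2.

Part (ii) marks the limit of that theorem. Sparsity in the pixel basis is cheaper than the worst model: in the plane, the exponent is $1/2$ instead of $2/3$. The construction needs several readout directions, since parallel lines alone must number at least $\min(2s,N)$ [5]. The reduction to slices used in its proof also appears in [23].

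## 5. Discussion and perspectives

We have shown that three requirements on a random sampler agree up to a logarithmic number of repetitions and constant factors in $m$. They are mixing, detecting all finite models, and containing independent drawings. We deduced that joining independent points is a near-minimax design for every scan time.

**Which property makes a sampler efficient?** For guarantees that hold across signal models, it is the pair $(p,m)$ of Definition 2.1. This pair accounts for both features singled out in [12], the density and the mixing speed. For a single model, Proposition 4.1 shows that more structured schemes can be faster.

**Can the independent sample be computed?** Our coupling uses the conditional probabilities of the sampler and a minimax distribution on orderings. We make no claim about computing it efficiently. Reconstruction by (1.1) does not require it.

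**What is the exact cost of a smooth tour?** Theorem 3.2 reduces minimax design to the constrained TSP. It does not give the analogue of the Beardwood–Halton–Hammersley limit under a fixed slew-rate bound. That question, also raised in [12], is not settled here.

## Appendix 1 - proof of Theorem 2.3

The first lemma turns bounds on initial segments into bounds on individual sites.

**Lemma A.1.** *Let $a\geqslant0$. For each ordering $\sigma$ of $V$, let $f^\sigma\in\mathbb R^n$ have sum at most $a$ over every initial segment of $\sigma$. Then some convex combination $f$ of the $f^\sigma$ satisfies $\sum_i\max(f_i,0)\leqslant a$.*

*Proof.* Given $g\in[0,1]^n$, let $\sigma$ list the sites by decreasing value of $g$. The sets $\{g>t\}$ are initial segments, so

$$\langle g,f^\sigma\rangle=\int_0^1\sum_{i:\,g_i>t}f_i^\sigma\,\mathrm dt\leqslant a.$$

By the minimax theorem, one convex combination $f$ satisfies $\langle g,f\rangle\leqslant a$ for all $g\in[0,1]^n$. Take $g=\mathbf 1_{f>0}$. ∎

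**Reading a random set.** Let $\Omega$ be any random set and let $q_i\in(0,1/2]$. Fix an ordering, and label the sites $1,\dots,n$ accordingly. Let $u_1,\dots,u_n$ be independent uniform variables on $[0,1]$, independent of $\Omega$. We define bits $b_1,\dots,b_n$ recursively. Put

$$\rho_i=\mathbb P(i\in\Omega\mid b_1,\dots,b_{i-1}).$$

- If $\rho_i\geqslant q_i$, call $i$ *open* and set $b_i=\mathbf 1\{i\in\Omega,\ u_i\leqslant q_i/\rho_i\}$.
- Otherwise, call $i$ *closed* and set $b_i=\mathbf 1\{i\in\Omega\}$.

In both cases,

$$\mathbb P(b_i=1\mid b_1,\dots,b_{i-1})=\min(\rho_i,q_i). \tag{A.1}$$

For a word $\beta\in\{0,1\}^j$, let $P(\beta)$ be the probability that $(b_1,\dots,b_j)=\beta$. We only consider words with $P(\beta)>0$. Such a word determines which of the first $j$ sites are closed. Let $D(\beta)$ be the set of closed sites $i\leqslant j$ with $\beta_i=0$. Then

$$(b_1,\dots,b_j)=\beta\quad\Longrightarrow\quad\Omega\cap D(\beta)=\emptyset. \tag{A.2}$$

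Write $D_j=D(b_1,\dots,b_j)$ and $L_j=-\log P(b_1,\dots,b_j)\geqslant0$. Note that $D_j=D_n\cap\{1,\dots,j\}$. Since $h$ increases on $[0,1/2]$, the chain rule for entropy and (A.1) give

$$\mathbb E L_j\leqslant\sum_{i\leqslant j}h(q_i). \tag{A.3}$$

*Proof of Theorem 2.3.* By (A.2) and (2.1), $P(\beta)\leqslant e^{-\nu(D(\beta))}$. Thus $\nu(D_j)\leqslant L_j$, and (A.3) yields

$$\sum_{i\leqslant j}\big(\nu_i\,\mathbb P(i\in D_n)-h(q_i)\big)\leqslant0\qquad\text{for all }j.$$

This holds for every ordering. Lemma A.1 with $a=0$ gives a random ordering, independent of $\Omega$, for which $\mathbb P(i\in D_n)\leqslant h(q_i)/\nu_i$ at every site.

Read $\Omega$ along this ordering. Put an open site in $S$ if $b_i=1$. Put a closed site in $S$ according to a fresh independent coin of parameter $q_i$. Given the ordering and all earlier bits and coins, site $i$ enters $S$ with probability $q_i$. Hence $S$ has the required product law. Finally, $i\in S\setminus\Omega$ exactly when $i\in D_n$ and its fresh coin succeeds. This has probability $q_i\,\mathbb P(i\in D_n)$. ∎

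## Appendix 2 - proof of Theorems 2.4 and 3.1

We now fix

$$\bar\nu_i=\min(\nu_i,1),\qquad \ell_i=\log(e/\bar\nu_i)\geqslant1,\qquad q_i=\frac{\bar\nu_i}{100\,\ell_i}.$$

Then $q_i\leqslant0.01$ and $\log(e/q_i)=\ell_i+\log(100\ell_i)\leqslant6\ell_i$. Consequently,

$$\max\Big(h(q_i),\ \log\frac1{1-q_i}\Big)\leqslant q_i\log\frac e{q_i}\leqslant0.06\,\nu_i. \tag{A.4}$$

Fix an ordering, label the sites accordingly, and let $U_j=\{1,\dots,j\}$. An *extraction* from a random set $\Omega$ along this ordering consists of random bits $b_1,\dots,b_n$ and a status, open or closed, for each site. The status of $i$ must be a function of $b_1,\dots,b_{i-1}$, and we require:

- **(E1)** If $b_i=1$, then $i\in\Omega$.
- **(E2)** If $i$ is open, then $\mathbb P(b_i=1\mid b_1,\dots,b_{i-1})=q_i$.
- **(E3)** For every $j$, $\ \sum_{i\leqslant j}\nu_i\,\mathbb P(i\text{ is open})\geqslant\frac25\nu(U_j)-1$.

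The next two lemmas construct extractions under the hypotheses of the two theorems.

**Lemma A.2.** *A $(p,m)$-mixing set admits an extraction along every ordering.*

*Proof.* Read $\Omega$ as in Appendix 1. Properties (E1) and (E2) hold by construction.

Call a word $\beta$ *bad* if $e^{-\nu(D(\beta))}\leqslant P(\beta)/2$. Consider the bad words with no bad proper prefix. The events of reading them are disjoint, so their probabilities sum to at most $1$. Their sets $D(\beta)$ therefore form an $m$-test. By (A.2), $\Omega$ fails this test whenever $(b_1,\dots,b_n)$ has a bad prefix. Hence the event $G$ that no prefix is bad has probability at least $1/2$. On $G$,

$$\nu(D_j)\leqslant L_j+\log2\qquad\text{for all }j.$$

Each site of $U_j$ is open, or lies in $D_j$, or has bit $1$. Using (A.1), (A.3) and (A.4), we get

$$\begin{aligned}
\sum_{i\leqslant j}\nu_i\,\mathbb P(i\text{ is open})
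&\geqslant\mathbb E\Big[\mathbf 1_G\Big(\nu(U_j)-L_j-\log2-\sum_{i\leqslant j}\nu_ib_i\Big)\Big]\\
&\geqslant(0.5-0.06-0.01)\,\nu(U_j)-\log2 .
\end{aligned}$$

This implies (E3). ∎

**Lemma A.3.** *Suppose that every $m$-test is passed by some member of $\mathcal F$. Then, for every ordering, some random member of $\mathcal F$ admits an extraction along it.*

*Proof.* For $\mathcal G\subseteq\mathcal F$, define

$$w(\mathcal G)=\min\Big\{\sum_{B\in\mathcal B}e^{-\nu(B)}:\ \text{each }F\in\mathcal G\text{ is disjoint from some }B\in\mathcal B\Big\}.$$

The function $w$ is subadditive and vanishes on the empty family. By hypothesis, $w(\mathcal F)>1/2$.

Start from $\mathcal G_0=\mathcal F$. At step $i$, split $\mathcal G_{i-1}$ into the family $\mathcal G^+$ of members containing $i$ and the family $\mathcal G^-$ of the others.

- If $w(\mathcal G^+)\geqslant q_iw(\mathcal G_{i-1})$, call $i$ open and draw a fresh bit $b_i$ of parameter $q_i$. Set $\mathcal G_i=\mathcal G^+$ if $b_i=1$, and $\mathcal G_i=\mathcal G_{i-1}$ otherwise.
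- If not, call $i$ closed, and set $b_i=0$ and $\mathcal G_i=\mathcal G^-$. By subadditivity, $w(\mathcal G_i)\geqslant(1-q_i)w(\mathcal G_{i-1})$.

The weight stays positive, so $\mathcal G_n$ is nonempty. Let $\Omega$ be one of its members, chosen by a fixed rule. Then (E1) and (E2) hold.

Given the past, the expected decrease of $\log w$ at step $i$ is at most $q_i\log(1/q_i)$ if $i$ is open, and at most $-\log(1-q_i)$ if $i$ is closed. By (A.4),

$$\mathbb E\log\frac1{w(\mathcal G_j)}\leqslant\log2+0.06\,\nu(U_j).$$

Let $Z_j$ be the set of closed sites in $U_j$. Every member of $\mathcal G_j$ is disjoint from $Z_j$, so $w(\mathcal G_j)\leqslant e^{-\nu(Z_j)}$. Hence $\mathbb E\,\nu(Z_j)\leqslant\log2+0.06\,\nu(U_j)$, which implies (E3). ∎

*Proof of Theorems 2.4 and 3.1.* For Theorem 2.4, we use the extractions of Lemma A.2. For Theorem 3.1, we assume that (i) fails and use those of Lemma A.3.

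*Step 1: choice of the ordering.* By (E3), Lemma A.1 applies with $a=1$ to the vectors with entries $\nu_i\big(\frac25-\mathbb P(i\text{ is open})\big)$. It gives a law on orderings. A *round* consists of drawing an ordering from this law and running the corresponding extraction. If $o_i$ is the probability that $i$ is open in a round, then

$$\sum_i\nu_i\max\Big(\frac25-o_i,\,0\Big)\leqslant1.$$

So the set $\{i:o_i<1/5\}$ has $\nu$-mass at most $5$. Let $E$ be its union with $\{i:\nu_i<1/n\}$. Then $\nu(E)\leqslant6$.

*Step 2: building the rounds from independent coins.* Let $(c_{i,l})_{i\in V,\,l\leqslant k}$ be independent bits, with $c_{i,l}$ of parameter $q_i$. We generate $k$ rounds in succession, bit by bit.

- At an open site $i$, use the first unused entry of $c_{i,1},c_{i,2},\dots$
- At a closed site, draw the bit from its conditional law, using fresh randomness.
- At the end of round $t$, draw the set $\Omega_t$ from its conditional law given the ordering and bits of that round.

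The entry to be used is always determined by the past, and unused entries are independent of the past. By (E2), the rounds are therefore independent and have the correct law. For Theorem 2.4, the sets $\Omega_t$ are independent copies of $\Omega$. For Theorem 3.1, they belong to $\mathcal F$.

*Step 3: covering a product set.* Put $r=\lfloor k/10\rfloor$ and

$$S=\{i:\ c_{i,l}=1\text{ for some }l\leqslant r\}.$$

The sites belong to $S$ independently, with probabilities at least $1-e^{-rq_i}$. Let $N_i$ be the number of rounds in which $i$ is open. It is binomial with parameters $k$ and $o_i$. For $i\notin E$, Hoeffding's inequality gives $\mathbb P(N_i<r)\leqslant e^{-k/50}$. If $N_i\geqslant r$ and $i\in S$, then a bit equal to $1$ has been used at $i$, and (E1) places $i$ in some $\Omega_t$. Thus

$$\mathbb P\big(S\setminus E\not\subseteq\Omega_1\cup\dots\cup\Omega_k\big)\leqslant ne^{-k/50}.$$

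*Step 4: comparison with $\Pi_M$.* If $1/n\leqslant\nu_i\leqslant1$, then $q_i\geqslant mp_i/(200\log n)$, so (2.2) ensures $rq_i\geqslant Mp_i$. On these sites, obtain $\Pi_M$ by thinning $S$ independently. On the other sites, draw $\Pi_M$ independently of everything else. If $\nu_i>1$, then $q_i=1/100$ and $\mathbb P(i\notin S)\leqslant e^{-r/100}$.

Altogether, $\Pi_M\setminus E\subseteq\Omega_1\cup\dots\cup\Omega_k$ except with probability at most $n(e^{-k/50}+e^{-r/100})$. This is at most $\eta$ when the constant in (2.2) is large enough. ∎

## Appendix 3 - proof of Proposition 3.3

There are arbitrarily large $3$-regular graphs with spectral gap bounded below by a constant, and their diameter is $O(\log n)$ [16]. On such a graph, let $T(F)$ be the length of the shortest closed walk from a fixed vertex through $F$.

By Example 3, a stationary random walk with $O(m)$ steps is $(p,m)$-mixing. Joining its ends to the fixed vertex costs $O(\log n)$. Hence $\mathrm{MIX}(m)\leqslant Cm$.

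Let $R=\lfloor\frac14\log_2n\rfloor$. A ball of radius $R$ has at most $3n^{1/4}$ vertices. The expected number of points of $\Pi_{m/24}$ that have another point of this set within distance $R$ is therefore at most

$$n\cdot3n^{1/4}(m/n)^2=3n^{1/4}=o(m).$$

Moreover, $|\Pi_{m/24}|/m\to1/24$ in probability. So with probability tending to one, the sample has at least $m/50$ points at mutual distances greater than $R$. Thus $\mathrm{TSP}(m/24)\geqslant cm\log n$.

If Theorem 2.4 or 3.1 held with $k=o(\log n)$ for $M=m/24$ and $\eta=1/4$, the argument of Theorem 3.2 would give $\mathrm{TSP}(m/24)\leqslant k\,\mathrm{MIX}(m)=o(m\log n)$. This is a contradiction. ∎

## Appendix 4 - proof of Proposition 4.1

*(i)* Let $\delta=m^{-1/(2d-1)}$, so that $\delta^2\geqslant1/N$. Let $J=\lfloor c_0m\rfloor$, with $c_0$ a small constant. Consider an admissible trajectory of duration at most $J\delta$, extended by rest up to time $J\delta$. Round the points $\gamma(j\delta)$, $0\leqslant j\leqslant J$, to the lattice $\delta^2\mathbb Z^d$. The first increment and all second differences of the rounded sequence are $O(\delta^2)$. There are therefore at most $C^J$ such sequences.

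The trajectory lies in the tube of radius $C\delta^2$ around the rounded polygon. Each edge has length $O(\delta)$, so its part of the tube is covered by $O(1/\delta)$ cubes of side $\delta^2$. Since $\delta^2\geqslant1/N$, each cube has $p$-mass $O(\delta^{2d})$. The tube thus has mass at most $CJ\delta^{2d-1}\leqslant Cc_0$, which is at most $1/2$ for small $c_0$.

The complements $B$ of these tubes satisfy $\sum_Be^{-mp(B)}\leqslant C^Je^{-m/2}\leqslant1/2$, for small $c_0$ and large $m$. They form an $m$-test that every trajectory of duration at most $J\delta$ fails. By Proposition 2.2, $\mathrm{OPT}(m)\geqslant J\delta\geqslant c\,m^{1-1/(2d-1)}$.

*(ii)* Index pixels and frequencies by $\mathbb Z_N^d$, and let $r=\lceil s^{1-1/d}\rceil$. We use two known facts.

- For fixed $\theta\in(0,1)$, there are $O(r\log^4n)$ rows of the Fourier matrix of $\mathbb Z_N^{d-1}$ whose normalized restricted isometry constant of order $2r$ is at most $\theta$ [13, Theorem 12.31].
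- Every $z$ in the kernel of such a matrix satisfies $\|z_R\|_1\leqslant\frac{\sqrt2\,\theta}{1-\theta}\|z_{R^c}\|_1$ whenever $|R|\leqslant r$ [9, Lemma 2.2].

Taking $\theta$ small, we obtain $\Lambda\subseteq\mathbb Z_N^{d-1}$ with $|\Lambda|\leqslant Cr\log^4n$ such that

$$\hat z|_\Lambda=0,\quad|R|\leqslant r\quad\Longrightarrow\quad\|z_R\|_1\leqslant\frac{\|z\|_1}{4d}. \tag{A.5}$$

If $2r>N^{d-1}$, we simply take $\Lambda=\mathbb Z_N^{d-1}$.

For each axis, take the lines parallel to it whose other coordinates lie in $\Lambda$. Let $F$ be the union of these $d|\Lambda|$ lines. Each line can be acquired in time $O(1)$.

Suppose that $\mathbf A_Fx=0$. A *slice* is a set of pixels obtained by fixing one coordinate. Inverting the Fourier transform along the lines shows that the restriction of $x$ to any slice has a transform vanishing on $\Lambda$. So (A.5) applies in every slice.

Let $S$ be a nonempty set of at most $s$ pixels. It lies in the product of its $d$ coordinate projections, so one of these has at least $|S|^{1/d}$ elements. Some slice therefore contains between $1$ and $|S|^{1-1/d}\leqslant r$ points of $S$. Remove these points and repeat. This partitions $S$ into pieces of size at most $r$, assigned to distinct slices. Each pixel lies in $d$ slices, so summing (A.5) over the pieces gives $\|x_S\|_1\leqslant\|x\|_1/4$. This is the null space property of order $s$, which implies that (1.1) recovers every $s$-sparse signal [13, Theorem 4.5]. ∎

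## References

[1] A. Adler, O. Gal, and S. Karaman. Agility and target distribution in the dynamic stochastic traveling salesman problem. arXiv:2302.00243, 2023.

[2] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.*, 194, 2021.

[3] J. Beardwood, J. H. Halton, and J. M. Hammersley. The shortest path through many points. *Proc. Cambridge Philos. Soc.*, 55, 1959.

[4] A. Berk, S. Brugiapaglia, Y. Plan, M. Scott, X. Sheng, and Ö. Yılmaz. Model-adapted Fourier sampling for generative compressed sensing. arXiv preprint, 2023.

[5] J. Bigot, C. Boyer, and P. Weiss. An analysis of block sampling strategies in compressed sensing. *IEEE Trans. Inf. Theory*, 62, 2016.

[6] C. Boyer, J. Bigot, and P. Weiss. Compressed sensing with structured sparsity and structured acquisition. *Appl. Comput. Harmon. Anal.*, 46, 2019.

[7] C. Boyer, N. Chauffert, P. Ciuciu, J. Kahn, and P. Weiss. On the generation of sampling schemes for magnetic resonance imaging. *SIAM J. Imaging Sci.*, 9, 2016.

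[8] M. Campos and W. Samotij. Towards an optimal hypergraph container lemma. arXiv preprint, 2024.

[9] E. Candès. The restricted isometry property and its implications for compressed sensing. *C. R. Math. Acad. Sci. Paris*, 346, 2008.

[10] E. Candès and Y. Plan. A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inf. Theory*, 57, 2011.

[11] J. Černý and A. Teixeira. Random walks on torus and random interlacements: macroscopic coupling and phase transition. *Ann. Appl. Probab.*, 26, 2016.

[12] N. Chauffert, P. Ciuciu, J. Kahn, and P. Weiss. Variable density sampling with continuous trajectories. *SIAM J. Imaging Sci.*, 7, 2014. arXiv:1311.6039.

[13] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[14] K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.*, 194, 2021.

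[15] A. Garg, Y. T. Lee, Z. Song, and N. Srivastava. A matrix expander Chernoff bound. In *Proc. STOC*, 2018.

[16] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43, 2006.

[17] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 41, 1982.

[18] R. Kyng and Z. Song. A matrix Chernoff bound for strongly Rayleigh distributions and spectral sparsifiers from a few random spanning trees. In *Proc. FOCS*, 2018.

[19] C. Li. On $p$-spread measures. arXiv:2609.08967, 2026.

[20] T. M. Liggett, R. H. Schonmann, and A. M. Stacey. Domination by product measures. *Ann. Probab.*, 25, 1997.

[21] T. M. Liggett and J. E. Steif. Stochastic domination: the contact process, Ising models and FKG measures. *Ann. Inst. H. Poincaré Probab. Statist.*, 42, 2006.

[22] J. Park and H. T. Pham. A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.*, 37, 2024.

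[23] C. Poon. On Cartesian line sampling with anisotropic total variation regularization. arXiv:1602.02415, 2016.

[24] S. Popov and A. Teixeira. Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.*, 17, 2015.

[25] A. Rao. Coding for sunflowers. *Discrete Analysis*, 2020.

[26] K. Savla, F. Bullo, and E. Frazzoli. Traveling salesperson problems for a double integrator. *IEEE Trans. Automat. Control*, 54, 2009.
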